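# Testing Total Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total influence $\mathrm{Inf}(f)$ of a Boolean function $f$ is the discrete surface area of the set $f^{-1}(1)$. We study how many queries are needed to test it. Given $A\ge 1$ and $\epsilon>0$, a tester with approximation factor $\kappa$ must, with high probability:

- accept $f$ when $\mathrm{Inf}(f)\le A$;
- reject $f$ when it is $\epsilon$-far from every Boolean $g$ with $\mathrm{Inf}(g)\le\kappa A$.

For Euclidean and Gaussian surface area, the work of Kothari, Nayyeri, O'Donnell and Wu and of Neeman gives testers whose cost depends on neither the dimension nor $A$. We show that in the discrete setting the dimension can still be eliminated but $A$ cannot, and we determine the dependence on $A$ up to logarithmic factors.

For every finite product distribution and every $\kappa=1+\eta>1$, we give an adaptive tester with $\sqrt A\cdot\mathrm{poly}(\log A,1/\epsilon,1/\eta)$ queries, and a nonadaptive one with $A\cdot\mathrm{poly}(\log A,1/\epsilon,1/\eta)$ queries. On the uniform cube of sufficiently large dimension, with $\epsilon=1/4$ and any $\kappa$, we prove lower bounds of $\Omega(\sqrt{A/\log A})$ adaptive and $\Omega(A/\log^2A)$ nonadaptive queries. On the uniform cube the approximation factor can be removed once $A$ is at least a constant times $\epsilon^{-1}\log(1/\epsilon)$.

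## 1 Introduction

Total influence, also known as average sensitivity or edge boundary, is one of the basic measures of the complexity of a Boolean function. It bounds the degree at which the Fourier spectrum is concentrated, which makes low-influence functions learnable by the low-degree algorithm [LMN93]. It also governs the sharpness of thresholds in random structures. We ask how cheaply one can check that a black-box function has small total influence.

The quantity itself cannot be estimated at a cost independent of the number of variables $n$. Planting a parity on a random subcube of measure about $1/\sqrt n$ adds about $\sqrt n$ to the influence of a constant function, and a few queries will never notice. Surface area has the same defect, and Kothari, Nayyeri, O'Donnell and Wu [KNOW14] showed that passing to property testing cures it. This paper settles the corresponding discrete question.

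### 1.1 Property testing

Let $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$ be a finite product probability space. Write $x^{i\to a}$ for $x$ with its $i$th coordinate replaced by $a$. For $f,g:\Omega\to\{0,1\}$ put
$$\mathrm{Inf}(f)=\sum_{i=1}^n\Pr_{x\sim\mu,\ a\sim\mu_i}[f(x)\ne f(x^{i\to a})],\qquad \mathrm{dist}(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)].$$
On the uniform cube, $\mathrm{Inf}(f)$ is half the average sensitivity. An algorithm may sample from each $\mu_i$ and may query $f$ at any point. We call it an *$(A,\epsilon,\kappa)$-tester* if the following hold.

- (Completeness.) Every $f$ with $\mathrm{Inf}(f)\le A$ is accepted with probability at least $9/10$.
- (Soundness.) Every $f$ accepted with probability at least $1/10$ is within distance $\epsilon$ of a Boolean $g$ with $\mathrm{Inf}(g)\le\kappa A$.

### 1.2 Prior and related work

Surface area testing began in one dimension with Kearns and Ron [KR98] and Balcan et al. [BBBY12]. The tester of [KNOW14] works in every dimension, on the torus and in Gaussian space, with $O(1/\epsilon)$ queries and any fixed $\kappa>4/\pi$. Neeman [Nee14] improved this to any fixed $\kappa>1$. These testers estimate the noise sensitivity at a single scale.

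On the cube, Ron, Rubinfeld, Safra and Weinstein [RRSW11] studied multiplicative approximation of $\mathrm{Inf}(f)$ itself. This takes about $n/\mathrm{Inf}(f)$ queries in general, and about $\sqrt n/\mathrm{Inf}(f)$ queries suffice for monotone functions.

There is also a large structure theory. On the uniform cube, functions of small influence [Fri98] or very light Fourier tail [Bou02] are close to juntas. Hatami [Hat12] treated small influence on general product spaces, and Filmus and Minzer [FM26] proved tail theorems on the biased cube. Friedgut's juntas can require exponentially many variables in $A$, and for general $\mu$ a low-influence function need not be close to a small junta at all. We know of no published tester for total influence that makes $\mathrm{poly}(A)$ queries independently of $n$.

### 1.3 Our results

Throughout, $A\ge1$, $0<\epsilon,\eta\le1/2$, and $L=\log(2A/(\epsilon\eta))$. Our main theorem is the following.

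**Theorem 1.1.** *On every finite product probability space there is an adaptive $(A,\epsilon,1+\eta)$-tester making $\sqrt A\cdot(L/(\epsilon\eta))^{O(1)}$ queries.*

Estimating one noise sensitivity, as in the continuous setting, also works, but at a quadratically larger cost in $A$.

**Theorem 1.2.** *On every finite product probability space there is a nonadaptive $(A,\epsilon,1+\eta)$-tester making $O(AL^6/(\epsilon^4\eta^{11}))$ queries.*

Both bounds are optimal in $A$ up to logarithmic factors, however large an approximation factor we allow.

**Theorem 1.3.** *Let $A$ exceed a universal constant, let $\kappa\ge1$, and let $n$ be sufficiently large in terms of $A$ and $\kappa$. On the uniform cube of dimension $n$, every $(A,1/4,\kappa)$-tester makes $\Omega(\sqrt{A/\log A})$ queries. Every nonadaptive one makes $\Omega(A/\log^2A)$ queries.*

All implied constants in this paper are universal.

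**Corollary 1.4.** *Let $k=\lceil\log_2(2/\epsilon)\rceil$ and $A\ge4k/\epsilon$. On the uniform cube there is an $(A,\epsilon,1)$-tester making $\sqrt A\cdot(\log A/\epsilon)^{O(1)}$ queries.*

*Proof.* Run the $(A,\epsilon/2,1+\epsilon/8)$-tester, and let $g$ be the function given by its soundness. If $n\le k$ then $\mathrm{Inf}(g)\le k/2\le A$. Otherwise the first $k$ coordinates split the cube into $2^k$ subcubes. One of these carries at least a $2^{-k}\ge\epsilon/4$ share of the influence of the other coordinates. Setting $g$ to zero there moves it by at most $\epsilon/2$ and leaves influence at most $(1-\epsilon/4)(1+\epsilon/8)A+k/2\le A$. □

### 1.4 Our methods

For this overview, regard $\epsilon$ and $\eta$ as constants and ignore logarithms.

The soundness proof in [KNOW14] smooths the indicator of the set and takes a random level set. Smoothing bounds the $\ell_2$ norm of the gradient, whereas influence is an $\ell_1$ norm. The difference is real: majority on a huge number of variables has noise sensitivity only $\sqrt\delta$ at noise rate $\delta$. It exceeds the allowance $\delta A$ only when $\delta<1/A^2$.

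We first need to know that this scale is fine enough (Theorem 2.4). By duality, an obstruction to having small influence is a flow. A Bochner-type identity lets us reroute the flow so that little of it passes through any one point. Such a flow is detected by noise at rate $1/A^2$.

At that rate a disagreement has probability $1/A$, which is too rare to observe with $\sqrt A$ independent samples. Our tester therefore starts from a random subcube in which a $1/A$ fraction of the coordinates are free. If $f$ looks nonconstant there, it recurses into two random subcubes with half as many free coordinates. This is a form of multilevel splitting [KH51].

The recursion can miss almost all of the noise sensitivity, for two reasons. First, it abandons subcubes on which $f$ is nearly constant, although these may contain a very large boundary. Second, $\sqrt A$ repetitions will miss rare subcubes with enormous recursion trees.

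The heart of the paper is a construction showing that neither omission matters. We average $f$ over larger and larger blocks of coordinates. After each average we stretch the values slightly and clip them to $[0,1]$, much as in threshold dynamics [MBO94]. Clipping erases the boundary hidden in nearly constant subcubes. Averaging limits the contribution of any subcube to the square root of its potential number of leaves. This square root is the source of the $\sqrt A$ in Theorem 1.1.

### 1.5 Organization of the remainder of the paper

Section 2 collects definitions. Section 3 describes the tester and proves completeness. Section 4 proves soundness, assuming Theorem 2.4, which is proved in Section 5. Section 6 contains the lower bounds.

## 2 Technical preliminaries

We may assume that each $\mu_i$ has full support. A *$\delta$-random subset* contains each element independently with probability $\delta$. For $T\subseteq[n]$, the operator $\mathbf E_T$ averages over the coordinates in $T$. We write $u=\sum_{R\subseteq[n]}u_R$ for the orthogonal (Efron–Stein) decomposition of $u:\Omega\to\mathbb R$; see [O'D14, Chapter 8].

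**Definition 2.1.** Let $x\sim\mu$, and obtain $y$ by resampling a $\delta$-random set of coordinates of $x$. The *noise sensitivity* of a Boolean $f$ is $\mathbf{NS}_\delta(f)=\Pr[f(x)\ne f(y)]$.

The standard formulas
$$\mathbf{NS}_\delta(f)=2\sum_R\big(1-(1-\delta)^{|R|}\big)\|f_R\|_2^2,\qquad \mathrm{Inf}(f)=2\sum_R|R|\,\|f_R\|_2^2\tag{1}$$
show that $\mathbf{NS}_\delta(f)$ is nondecreasing in $\delta$ and is at most $\delta\,\mathrm{Inf}(f)$.

**Definition 2.2.** For $K>0$, let $\Phi_K(f)$ be the minimum of $\mathrm{Inf}(g)+K\,\mathrm{dist}(f,g)$ over Boolean $g$.

Clearly $\Phi_K(f)\le\Phi_K(h)+K\,\mathrm{dist}(f,h)$. The role of the coarea formula is played by the following observation.

**Fact 2.3.** *If $a,b\in[0,1]$ and $\theta$ is uniform on $[0,1]$, then $\Pr[1_{a>\theta}\ne1_{b>\theta}]=|a-b|$.*

The next theorem is the product-space counterpart of the rounding lemmas in [KNOW14, Nee14].

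**Theorem 2.4.** *For every Boolean $h$, every $K\ge1$ and all $0<\delta,\eta\le1/2$,*
$$\Phi_K(h)\le\big(1+O(\eta+\delta K)\big)\frac{\mathbf{NS}_\delta(h)}{\delta}+O\Big(\frac{K^2\sqrt\delta\,\log^3(1/\delta)}{\eta^{7/2}}\Big).$$

**Definition 2.5.** A *subcube* $C$ consists of a set of free coordinates and an assignment to the others. It carries the product measure on its free coordinates.

- A *$t$-random subcube* has a $t$-random free set, and its other coordinates are drawn from $\mu$.
- A *random child* of $C$ is obtained by fixing each free coordinate $i$, independently with probability $1/2$, to a value drawn from $\mu_i$.

Given $f$, let $\nu(C)$ be the probability that $f$ differs at two independent random points of $C$. Let $I(C)$ be the total influence of the restriction of $f$ to $C$.

**Fact 2.6.** *If $C'$ is a random child of $C$, then*
$$\nu(C)\le I(C),\qquad I(C)=2\,\mathbf E\,I(C'),\qquad \nu(C)\le2\,\mathbf E\,\nu(C').$$
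*If $C$ is $t$-random, then $\mathbf E\,\nu(C)=\mathbf{NS}_t(f)$ and $\mathbf E\,I(C)=t\,\mathrm{Inf}(f)$.*

*Proof.* The equalities follow from the definitions. For the inequalities, apply (1) to the restriction of $f$ to $C$. Its noise sensitivities at rates $1$ and $1/2$ are $\nu(C)$ and $\mathbf E\,\nu(C')$. □

## 3 The algorithm and its completeness

We describe a tester with approximation factor $1+O(\eta)$ and rescale $\eta$ at the end. Set
$$K=\frac{2A}{\epsilon},\qquad t=\frac\eta K,\qquad \delta=\frac{t2^{-J}}{1-t+t2^{-J}},$$
where $J$ is the least positive integer for which
$$K^2\sqrt\delta\,\log^3(1/\delta)\le\eta^{9/2}A.\tag{2}$$
Then $t2^{-J}\le\delta\le2t2^{-J}\le t$, and
$$\frac1\delta=O\Big(\frac{A^2L^6}{\epsilon^4\eta^9}\Big),\qquad 2^{J/2}=O\Big(\frac{\sqrt A\,L^3}{\epsilon^{3/2}\eta^4}\Big),\qquad J=O(L).\tag{3}$$
The remaining parameters are
$$\xi=\frac{\eta}{4J},\quad \gamma=\frac{\eta\xi^4}{128},\quad m=\Big\lceil\frac{\ln(2/\xi)}{\gamma}\Big\rceil,\quad b=\frac{2^{J/2}}\eta,\quad N=\Big\lceil\frac{80\,b}{\eta^2tA}\Big\rceil.$$

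> **Explore$(C,j)$.**
> 1. If $j<J$, query $m$ independent random points of $C$. If the answers are not all equal, draw independent random children $C',C''$ of $C$ and return Explore$(C',j+1)$ + Explore$(C'',j+1)$.
> 2. If $j=J$ or the answers were all equal, query two fresh random points of $C$. Return $1$ if their values differ, and $0$ otherwise.
>
> **Tester.**
> 1. Draw $N$ independent $t$-random subcubes and run Explore$(\cdot,0)$ on each, obtaining $Y_1,\dots,Y_N$. Stop and reject if the total number of calls exceeds $20N(1+2Jm)$.
> 2. Accept if $\frac1N\sum_k\min(Y_k,b)\le(1+\eta)tA$, and reject otherwise.

Each call makes at most $m+2$ queries, and $tA=\epsilon\eta/2$. By (3), the number of queries is $\sqrt A\cdot(L/(\epsilon\eta))^{O(1)}$.

Let $Y$ be the result of one uninterrupted exploration from a $t$-random subcube, and let $\bar Y=\mathbf E\min(Y,b)$. The variance of $\min(Y,b)$ is at most $b\bar Y$. Chebyshev's inequality therefore gives:

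**Fact 3.1.** *Ignore the limit on the number of calls. If $\bar Y\le tA$, the tester rejects with probability at most $1/20$. If $\bar Y\ge(1+2\eta)tA$, it accepts with probability at most $1/20$.*

**Theorem 3.2 (Completeness).** *If $\mathrm{Inf}(f)\le A$, the acceptance probability is at least $9/10$.*

*Proof.* By Fact 2.6 and downward induction on $j$, the expected value of Explore$(C,j)$ is at most $I(C)$. Hence $\bar Y\le\mathbf E\,Y\le tA$.

To count calls, imagine generating the complete binary tree of subcubes in advance. Each of its $2^j$ subcubes at level $j$ is $t2^{-j}$-random. A call on $C$ recurses with probability at most $m\,\nu(C)$. So the expected number of level-$j$ calls that recurse is at most $2^jm\,\mathbf{NS}_{t2^{-j}}(f)\le mtA\le m$. One exploration thus makes at most $1+2Jm$ calls on average. By Markov's inequality the limit is exceeded with probability at most $1/20$. Now apply Fact 3.1. □

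## 4 Soundness

In this section $f$ is arbitrary. We compare both the tester's statistic and $\Phi_K(f)$ with a version of $\mathbf E\,Y$ that is capped at every level.

**Definition 4.1.** Let $s(C)$ be the probability that $f$ takes the same value at $m$ independent random points of $C$. Put $H_J(C)=\nu(C)$. For $j<J$, with $C'$ a random child of $C$, put
$$\widetilde H_j(C)=s(C)\,\nu(C)+(1-s(C))\cdot2\,\mathbf E\,H_{j+1}(C'),\qquad H_j(C)=\min\{\widetilde H_j(C),\ 2^{(J-j)/2}\}.$$
Let $H=\mathbf E\,H_0(C)$, where $C$ is $t$-random.

Fact 2.6 and induction give $H_j(C)\ge\nu(C)$. Hence
$$\mathbf{NS}_t(f)\le H.\tag{4}$$

**Lemma 4.2.** $\bar Y\ge(1-\eta)H$.

*Proof.* Modify Explore by multiplying the value returned from each call $(C,j)$ with $j<J$ by $H_j(C)/\widetilde H_j(C)\le1$, reading $0/0$ as $1$. The modified return value $Z_j(C)$ has mean $H_j(C)$, and at the root it is at most $Y$.

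We claim that
$$\mathbf E\,Z_j(C)^2\le a_jH_j(C),\qquad\text{where } a_j=1+\sum_{l=j+1}^J2^{(J-l)/2}.$$
This is clear for $j=J$. For $j<J$, let $\bar H=\mathbf E\,H_{j+1}(C')\le2^{(J-j-1)/2}$. The two recursive calls are independent given $C$. So their sum has second moment at most $2a_{j+1}\bar H+2\bar H^2\le a_j\cdot2\bar H$. The bit returned in Step 2 has second moment $\nu(C)$. Before the multiplication the second moment is therefore at most $a_j\widetilde H_j(C)$, and the claim follows.

Finally, $a_0\le4\cdot2^{J/2}=4\eta b$, and $\min(z,b)\ge z-z^2/(4b)$ for all $z$. Hence $\bar Y\ge H-\eta H$. □

The next lemma is the main step.

**Lemma 4.3.** *There is a Boolean function $h$ with*
$$\frac{\mathbf{NS}_\delta(h)}\delta+K\,\mathrm{dist}(f,h)\le(1+O(\eta))\frac Ht.$$

*Proof.* Let $T_0$ be a $t$-random subset of $[n]$. For $0\le j<J$, let $T_{j+1}$ be a $\frac12$-random subset of $T_j$. Put $B_j=T_j\setminus T_{j+1}$ and $S=T_J$.

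Let $\lambda=1/(1-2\xi)$, so that $\lambda^J\le1/(1-\eta/2)\le2$. Define
$$\phi(z)=\min\{1,\max\{0,\lambda(z-\xi)\}\}\qquad(0\le z\le1).$$
This map is $\lambda$-Lipschitz and vanishes on $[0,\xi]$. It satisfies $\phi(z)\le\lambda z$ and $\phi(1-z)=1-\phi(z)$. Define random functions $v_j:\Omega\to[0,1]$ by
$$v_J=f,\qquad v_j=\phi\big(\mathbf E_{B_j}v_{j+1}\big).$$
The function $v_j$ is determined by the blocks $B_j,\dots,B_{J-1}$ and does not depend on the coordinates in them. Writing $u_j=\mathbf E_{T_j\setminus S}f$, induction gives
$$v_j\le\lambda^{J-j}u_j,\qquad 1-v_j\le\lambda^{J-j}(1-u_j).\tag{5}$$
We will take $h$ to be a level set of $v_0$.

Let $x\sim\mu$, and obtain $x'$ from $x$ by resampling the coordinates in $S$. Let $C_j$ be the subcube through $x$ with free set $T_j$. Then $C_0$ is $t$-random, and $C_0,C_1,\dots,C_J$ is a Markov chain in which each subcube is a random child of the previous one. Define
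$$D_j(C)=2^{J-j}\,\mathbf E\big[\,|v_j(x)-v_j(x')|\ \big|\ C_j=C\big].$$
Thus $D_J=\nu$. We give three bounds on $D_j(C)$ for $j<J$. Write $k=2^{J-j}$.

**(a) Passing to a child: $D_j(C)\le\lambda\cdot2\,\mathbf E\,D_{j+1}(C')$.**

The points $x,x'$ agree on $B_j$. Since $\phi$ is $\lambda$-Lipschitz, $|v_j(x)-v_j(x')|$ is at most $\lambda$ times the average of $|v_{j+1}(x)-v_{j+1}(x')|$ over their common values on $B_j$. Conditioning on $C_j$ does not fix these values. Also, $|v_{j+1}(x)-v_{j+1}(x')|$ is independent of $C_j$ given $C_{j+1}$. Taking conditional expectations proves (a).

**(b) The cap: $D_j(C)\le\lambda\sqrt k$.**

Condition on $C_j=C$ and on $B_{j+1},\dots,B_{J-1}$. This determines the set $Q=B_j\cup S$. On $C$, the function $v_{j+1}$ is now a fixed $[0,1]$-valued function $F$ of $x_Q$. Moreover $S$ is an $\alpha$-random subset of $Q$, with $\alpha=\frac{1/k}{1/2+1/k}\le\frac2k$. Therefore
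$$\mathop{\mathbf E}_{S}\ \mathrm{Var}\big(\mathbf E[F\mid x_S]\big)=\sum_{R\ne\emptyset}\alpha^{|R|}\|F_R\|_2^2\le\frac\alpha4\le\frac1{2k},$$
where the outer expectation is over the choice of $S$. We have $v_j=\phi(\mathbf E[F\mid x_S])$. By Cauchy–Schwarz, the conditional mean of $|v_j(x)-v_j(x')|$ is at most $\lambda/\sqrt k$, which is (b).

**(c) Nearly constant subcubes: if the mean $M$ of $f$ on $C$ lies outside $(\gamma,1-\gamma)$, then $D_j(C)\le(1+2\eta)\lambda^J\nu(C)$.**

By symmetry, assume $M\le\gamma$. If $u_j<\xi/2$, then (5) gives $\mathbf E_{B_j}v_{j+1}\le2u_j<\xi$, so $v_j=0$. Hence $v_j\le\lambda^Ju_j1_{u_j\ge\xi/2}$, and
$$D_j(C)\le2\lambda^J\,k\ \mathbf E\big[u_j(x)1_{u_j(x)\ge\xi/2}\ \big|\ C_j=C\big].\tag{6}$$

Assign the free coordinates of $C$ independently and uniformly to $k$ parts $S_1,\dots,S_k$. Each part has the conditional distribution of $S$. Fix the partition and work on $C$. Let $w_l=\mathbf E[f\mid x_{S_l}]$, and let $E_l$ be the event $w_l\ge\xi/2$. These events are independent. Orthogonality gives $\sum_l\mathrm{Var}(w_l)\le M$. Since $M\le\xi/4$, Chebyshev's inequality gives $\sum_l\Pr[E_l]\le16M/\xi^2$.

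Let $Z=\sum_l1_{E_l}$. Since $fZ\le f+\binom Z2$,
$$\sum_l\mathbf E[w_l1_{E_l}]=\mathbf E[fZ]\le M+\frac12\Big(\frac{16M}{\xi^2}\Big)^2\le(1+\eta)M.$$
Averaging over the partition and using (6), we get $D_j(C)\le2\lambda^J(1+\eta)M$. As $\nu(C)=2M(1-M)$ and $M\le\eta/2$, this proves (c).

**Combining the bounds.** We show by downward induction that
$$D_j(C)\le\kappa_jH_j(C),\qquad\text{where }\kappa_j=(1+2\eta)\lambda^{J+2(J-j)}.$$
The case $j=J$ is clear. For $j<J$, bound (b) handles the cap, so it suffices to prove $D_j(C)\le\kappa_j\widetilde H_j(C)$.

- If $M\notin(\gamma,1-\gamma)$, take the convex combination of (c) and (a) with weights $s(C)$ and $1-s(C)$.
- Otherwise $s(C)\le2(1-\gamma)^m\le\xi$, so $1\le\lambda(1-s(C))$. Now (a) alone suffices.

This completes the induction. Note that $\kappa_0=1+O(\eta)$.

**Rounding.** Let $h=1_{v_0>\theta}$ with $\theta$ uniform on $[0,1]$. Given $B_0,\dots,B_{J-1}$, the set $S$ is a $\delta$-random subset of the remaining coordinates. (This is the reason for our formula for $\delta$.) Since $v_0$ depends only on those coordinates, Fact 2.3 gives
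$$\mathbf E\,\mathbf{NS}_\delta(h)=\mathbf E|v_0(x)-v_0(x')|\le\kappa_02^{-J}H\le\kappa_0\,\delta H/t.$$
Next, (5) gives $|v_0-f|\le2|u_0-f|$ pointwise. By Fact 2.3 and (4),
$$\mathbf E\,\mathrm{dist}(f,h)\le2\,\mathbf{NS}_{t-t2^{-J}}(f)\le2H.$$
Since $K=\eta/t$, the desired inequality holds in expectation. It therefore holds for some choice of the blocks and of $\theta$. □

**Theorem 4.4 (Soundness).** *If $f$ is accepted with probability at least $1/10$, then $\Phi_K(f)\le(1+O(\eta))A$.*

*Proof.* The limit on the number of calls can only cause rejections. So Fact 3.1 gives $\bar Y\le(1+2\eta)tA$, and Lemma 4.2 gives $H/t\le(1+O(\eta))A$. Take $h$ from Lemma 4.3 and apply Theorem 2.4 to it. We have $\delta K\le\eta$, and by (2) the additive error is $O(\eta A)$. Hence
$$\Phi_K(f)\le\Phi_K(h)+K\,\mathrm{dist}(f,h)\le(1+O(\eta))A.\qquad\square$$

*Proof of Theorem 1.1.* Run the tester with a small constant multiple of $\eta$ in place of $\eta$. Completeness is Theorem 3.2. Theorem 4.4 gives a Boolean $g$ with $\mathrm{Inf}(g)+K\,\mathrm{dist}(f,g)\le(1+\eta)A$. In particular, $\mathrm{dist}(f,g)\le2A/K=\epsilon$. □

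*Proof of Theorem 1.2.* With the same $K$ and $\delta$, estimate $\mathbf{NS}_\delta(f)$ from $\lceil80/(\eta^2\delta A)\rceil$ independent pairs. Accept if the estimate is at most $(1+\eta)\delta A$. Completeness follows from (1) and Chebyshev's inequality. If the acceptance probability is at least $1/10$, then $\mathbf{NS}_\delta(f)\le(1+2\eta)\delta A$, and Theorem 2.4 gives $\Phi_K(f)\le(1+O(\eta))A$. Conclude as above. The query bound comes from (3). □

## 5 From noise sensitivity to total influence

In this section we prove Theorem 2.4.

### 5.1 Flows

An *edge* is a pair $(x,x^{i\to a})$. For a function $F$ on edges, write
$$\int F=\sum_i\mathbf E_{x,a}F(x,x^{i\to a}).$$
A *flow* is a real function $V$ on edges with $V(x,x')=-V(x',x)$. Set
$$d_iV(x)=\mathbf E_aV(x,x^{i\to a}),\qquad \mathrm{div}\,V=\sum_id_iV,\qquad \Gamma_V(x)=\sum_i\mathbf E_aV(x,x^{i\to a})^2.$$
For $u:\Omega\to\mathbb R$, let $\nabla u(x,x')=u(x)-u(x')$. Antisymmetry gives
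$$\int V\,\nabla u=2\,\mathbf E[u\,\mathrm{div}\,V].\tag{7}$$

**Proposition 5.1.** *For every Boolean $h$ there is a flow $V$ with $|V|\le1$, $|\mathrm{div}\,V|\le K$ and $\Phi_K(h)=2\,\mathbf E[h\,\mathrm{div}\,V]$.*

*Proof.* By truncation to $[0,1]$ and Fact 2.3, $\Phi_K(h)$ is the minimum of $\int|\nabla u|+K\,\mathbf E|h-u|$ over all real $u$. This expression is the maximum of $\int V\nabla u+\mathbf E[z(h-u)]$ over flows $|V|\le1$ and functions $|z|\le K$. Exchange the minimum and maximum by linear programming duality. By (7), the minimum over $u$ is finite only if $z=2\,\mathrm{div}\,V$. □

### 5.2 Rerouting a flow

The next lemma is a nonlinear form of the discrete Bochner identity; see [BCDP06] for the linear method. Given $i\ne j$, a point $x$, and values $a\in\Omega_i$, $a'\in\Omega_j$, let $x^i$, $x^j$ and $x^{ij}$ be the results of substituting $a$, $a'$ and both.

**Lemma 5.2.** *Let $\psi:\mathbb R\to\mathbb R$ be odd, nondecreasing, and concave on $[0,\infty)$. Let $U=\psi(\nabla u)$ for some $u:\Omega\to\mathbb R$, and put*
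$$\beta_{ij}=\big(U(x^j,x^{ij})-U(x,x^i)\big)\big(U(x^i,x^{ij})-U(x,x^j)\big).$$
*Then $\beta_{ij}\ge0$, and*
$$\frac16\int U^2+\frac14\sum_{i\ne j}\mathbf E\,\beta_{ij}\le\mathbf E(\mathrm{div}\,U)^2.$$

*Proof.* Let $s=\nabla u(x,x^i)$, $r=\nabla u(x,x^j)$ and $\omega=u(x^i)+u(x^j)-u(x)-u(x^{ij})$. Then
$$\beta_{ij}=(\psi(s+\omega)-\psi(s))(\psi(r+\omega)-\psi(r))\ge0.\tag{8}$$
Expanding $\beta_{ij}$ and using antisymmetry gives four terms. Each is the product of the two flows leaving one corner of the square $x,x^i,x^{ij},x^j$. Hence $\mathbf E\,\beta_{ij}=4\,\mathbf E[d_iU\,d_jU]$.

It remains to show that $\mathbf E(d_iU)^2\ge\frac16\mathbf E\,U(x,x^i)^2$. Take three random points that agree outside coordinate $i$ and are independent in coordinate $i$. Order their $u$-values as $u_1\ge u_2\ge u_3$. Let $p=\psi(u_1-u_2)$, $q=\psi(u_2-u_3)$ and $c=\psi(u_1-u_3)$. The hypotheses on $\psi$ give $\max(p,q)\le c\le p+q$.

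Summing over the corners and over the sides of this triangle,
$$3\,\mathbf E(d_iU)^2=\mathbf E[pc+qc-pq],\qquad 3\,\mathbf E\,U(x,x^i)^2=\mathbf E[p^2+q^2+c^2].$$
Finally, $pc+qc-pq\ge c\max(p,q)\ge c^2/2\ge(p^2+q^2+c^2)/6$. □

Lemma 5.2 controls $\Gamma_U$ on average. We need a bound at every point.

**Lemma 5.3.** *Let $V$ be a flow with $|V|\le1$, let $w=\mathrm{div}\,V$, and suppose $|w|\le K$. Let $\sigma\ge3$ and $p=\log\sigma/\log(1+\eta)$. Then there is a flow $U'$ with*
$$|U'|\le1+\eta,\qquad \Gamma_{U'}\le2\sigma^2\ \text{ everywhere},\qquad \mathbf E|\mathrm{div}\,U'-w|=O(p^2K^2/\sigma).$$

*Proof.* Note that $p\ge2$.

**Step 1: small energy.** Let $V_0$ minimize $\int V_0^2$ subject to $|V_0|\le1$ and $\mathrm{div}\,V_0=w$. The constraints are linear, so Lagrange multipliers exist. By (7), $V_0$ is a gradient clipped to $[-1,1]$. Lemma 5.2 gives $\int V_0^2\le6K^2$.

**Step 2: a soft capacity.** Let $\psi$ be the odd function equal to $\min(s,s^{1/p})$ for $s\ge0$, and let $\Psi(v)=\int_0^v\psi^{-1}$. Let $U$ minimize $\int\Psi(U)$ over flows with $\mathrm{div}\,U=w$. The first-order condition says that $U=\psi(\nabla u)$ for some $u$. Also $\int\Psi(U)\le\int\Psi(V_0)\le3K^2$.

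Let $\rho(s)=\min(s^2,|s|)$. For $|s|\le1$ we have $\Psi(\psi(s))=s^2/2$, and for $|s|\ge1$ we have $\Psi(\psi(s))\ge|s|/(p+1)$. Thus
$$\int\rho(\nabla u)\le6pK^2.\tag{9}$$
Let $\bar\rho=\min(\rho,\sigma)$ and define
$$G_i(x)=\mathbf E_a\,\bar\rho(\nabla u(x,x^i)),\qquad G=\sum_iG_i,\qquad \mathcal B(x)=\sum_{i\ne j}\mathbf E_{a,a'}\beta_{ij}.$$
Then $\mathbf E\,G\le6pK^2$ by (9), and $\mathbf E\,\mathcal B\le4K^2$ by Lemma 5.2.

Let $U_0=U\cdot1_{|\nabla u|\le\sigma}$. Then $|U_0|\le\sigma^{1/p}=1+\eta$, and $\Gamma_{U_0}\le G$ because $p\ge2$. On the deleted edges $|U|\le2\rho(\nabla u)/\sigma$. So (9) gives $\mathbf E|\mathrm{div}\,U_0-w|\le12pK^2/\sigma$.

**Step 3: a cutoff.** Let $\chi$ be $2-G/\sigma^2$ clipped to $[0,1]$, and set
$$U'(x,x')=\min\{\chi(x),\chi(x')\}\,U_0(x,x').$$
Then $|U'|\le1+\eta$ and $\Gamma_{U'}\le\chi^2G\le2\sigma^2$. Writing the minimum as $\chi(x)-(\chi(x)-\chi(x'))_+$, we get
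$$\mathbf E|\mathrm{div}\,U'-w|\le\frac{12pK^2}{\sigma}+K\Pr[G>\sigma^2]+\mathcal R,$$
where
$$\mathcal R=\frac1{\sigma^2}\sum_j\mathbf E\Big[1_{G(x)\le2\sigma^2}\,|U_0(x,x^j)|\,\big(G(x^j)-G(x)\big)_+\Big].$$
The middle term is at most $K\sqrt{\mathbf E\,G/\sigma^2}=O(\sqrt p\,K^2/\sigma)$.

To bound $\mathcal R$, we claim that in the notation of (8), whenever $|r|\le\sigma$,
$$|\psi(r)|\,\big(\bar\rho(s+\omega)-\bar\rho(s)\big)_+\le8p\sqrt{\bar\rho(s)\bar\rho(r)\beta_{ij}}+16p^2\sigma\beta_{ij}.\tag{10}$$
The left side vanishes if $|s|>\sigma$, so assume $|s|\le\sigma$. Write $\langle s\rangle=\max(1,|s|)$. Since $\psi'(z)\ge1/(p\langle z\rangle)$ almost everywhere,
$$\beta_{ij}\ge\frac1{4p^2}\min\Big\{1,\frac{|\omega|}{\langle s\rangle}\Big\}\min\Big\{1,\frac{|\omega|}{\langle r\rangle}\Big\}.$$
Also $|\psi(r)|\le2\min(1,|r|)$, and $\bar\rho$ is $2$-Lipschitz and at most $\sigma$. There are two cases.

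- Suppose $|\omega|>\min(\langle s\rangle,\langle r\rangle)$. Then $\beta_{ij}\ge\min(1,|\omega|/\sigma)/(4p^2)$. The left side of (10) is at most $4\min(\sigma,|\omega|)\le16p^2\sigma\beta_{ij}$.
- Otherwise $\omega^2\le4p^2\langle s\rangle\langle r\rangle\beta_{ij}$. The left side of (10) is at most
$$4\min(1,|r|)\min(1,|s|)\,|\omega|+2\omega^21_{|s|\le1}.$$
Since $\min(1,|s|)^2\langle s\rangle=\bar\rho(s)$, and likewise for $r$, the first term is at most $8p\sqrt{\bar\rho(s)\bar\rho(r)\beta_{ij}}$. The second is at most $8p^2\sigma\beta_{ij}$.

This proves (10). Now
$$\big(G(x^j)-G(x)\big)_+\le G_j(x^j)+\sum_{i\ne j}\mathbf E_a\big(\bar\rho(s+\omega)-\bar\rho(s)\big)_+.$$
Insert this in $\mathcal R$, apply (10), and use Cauchy–Schwarz over $(i,j,a,a')$. We obtain
$$\sigma^2\mathcal R\le2\,\mathbf E\,G+8p\,\mathbf E\big[1_{G\le2\sigma^2}\,G\sqrt{\mathcal B}\big]+16p^2\sigma\,\mathbf E\,\mathcal B.$$
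The middle expectation is at most $\sqrt{2\sigma^2\,\mathbf E\,G\cdot\mathbf E\,\mathcal B}=O(\sigma\sqrt p\,K^2)$. Hence $\mathcal R=O(p^2K^2/\sigma)$. □

### 5.3 Proof of Theorem 2.4

Let $\tau=\eta/(8\ln(1/\delta))$, and define $\sigma>0$ by $2\delta\sigma^2=\eta\tau^2$. If $\sigma<3$, then $K^2\sqrt\delta\log^3(1/\delta)/\eta^{7/2}=\Omega(K)$, and the theorem follows from $\Phi_K(h)\le K$. So assume $\sigma\ge3$.

Apply Lemma 5.3 to the flow of Proposition 5.1, and divide by $1+\eta$. We obtain a flow $U$ and a function $w$ with
$$|U|\le1,\qquad\Gamma_U\le2\sigma^2,\qquad|w|\le K,\qquad\Phi_K(h)=(1+\eta)\cdot2\,\mathbf E[hw],$$
and
$$e:=\mathbf E|\mathrm{div}\,U-w|=O\big(K^2\sqrt\delta\,\log^3(1/\delta)/\eta^{7/2}\big).$$

Let $x,z\sim\mu$ be independent, and let $T$ be $\delta$-random. Let $y$ agree with $z$ on $T$ and with $x$ elsewhere. Put
$$\nu=\mathbf{NS}_\delta(h),\qquad W=\sum_{i\in T}U(x,x^{i\to z_i}).$$
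We estimate $\mathbf E[(h(x)-h(y))W]$ from both sides.

**Lower estimate.** Let $Ph(x)=\mathbf E[h(y)\mid x]$. Let $P^{(i)}$ be the same noise operator acting only on coordinates other than $i$. By antisymmetry,
$$\mathbf E[(h(x)-h(y))W]=\delta\sum_i\mathbf E\big[d_iU\cdot(h+P^{(i)}h)\big].$$
By (1),
$$\sum_i\|P^{(i)}h-Ph\|_2^2=\sum_R|R|\,\delta^2(1-\delta)^{2|R|-2}\|h_R\|_2^2\le\delta\nu/2.$$
Also $\sum_i\|d_iU\|_2^2\le2\sigma^2$. So replacing each $P^{(i)}h$ by $Ph$ changes the sum over $i$ by at most $\sigma\sqrt{\delta\nu}\le\eta\nu/\delta+\delta$. Since $\mathbf E|h-Ph|=\nu$, we conclude that
$$2\,\mathbf E[hw]\le\frac1\delta\,\mathbf E\big[1_{h(x)\ne h(y)}|W|\big]+K\nu+2e+\frac{\eta\nu}\delta+\delta.\tag{11}$$

**Upper estimate.** Call a term of $W$ *large* if its absolute value exceeds $\tau$. Let $Z$ be the number of large terms, and let $W_0$ be the sum of the other terms.

Given $x$, the variable $W_0$ is a sum of independent terms bounded by $\tau$, with variance at most $2\delta\sigma^2=\eta\tau^2$. Its conditional mean $\bar W_0$ is within $2\delta\sigma^2/\tau\le\eta$ of $\delta\,\mathrm{div}\,U(x)$. Bernstein's inequality gives $\Pr[|W_0-\bar W_0|>v]\le2\exp(-v/(4\tau))$ for $v\ge\eta$. Integrating, $\mathbf E(|W_0-\bar W_0|-\eta)_+\le\delta^2$. Since $|W|\le1+(Z-1)_++|W_0|$,
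$$\mathbf E\big[1_{h(x)\ne h(y)}|W|\big]\le(1+2\eta+\delta K)\nu+\delta e+\delta^2+\mathbf E\big[1_{h(x)\ne h(y)}(Z-1)_+\big].\tag{12}$$

To bound the last term, split $T$ into $T_1,T_2$ by fair coins. Let $Z_1,Z_2$ count the large terms in each part. Let $\tilde x$ agree with $z$ on $T_1$ and with $x$ elsewhere. Over the coins, $\min(Z_1,Z_2)$ has mean at least $(Z-1)_+/4$, because it is at least $Z_1Z_2/Z$ when $Z\ge1$. Therefore
$$\mathbf E\big[1_{h(x)\ne h(y)}(Z-1)_+\big]\le4\,\mathbf E\big[1_{h(x)\ne h(\tilde x)}Z_2\big]+4\,\mathbf E\big[1_{h(\tilde x)\ne h(y)}Z_1\big].\tag{13}$$

Let $q_i(x)=\Pr_a[|U(x,x^{i\to a})|>\tau]$. At every point, $\sum_iq_i\le2\sigma^2/\tau^2=\eta/\delta$. Let $\delta'=\delta/(2-\delta)$, so that $\delta'/(1-\delta')\le\delta$.

- Condition on $x$, $T_1$ and $\tilde x$. Then $T_2$ is a $\delta'$-random subset of $[n]\setminus T_1$. So $Z_2$ has conditional mean at most $\delta'\sum_iq_i(x)\le\eta$.
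- Condition instead on $\tilde x$, $T_2$ and $y$. Then $T_1$ is a $\delta'$-random subset of $[n]\setminus T_2$, and $x$ is obtained from $\tilde x$ by resampling $T_1$. Given also $i\in T_1$, the point $x^{i\to\tilde x_i}$ has the law of $x$ given $i\notin T_1$, and $x_i\sim\mu_i$ is independent of it. By antisymmetry, the probability that $i$ contributes to $Z_1$ is at most $\delta'\,\mathbf E[q_i(x)\mid i\notin T_1]\le\delta\,\mathbf E\,q_i(x)$. So $Z_1$ also has conditional mean at most $\eta$.

Thus (13) is at most $8\eta\,\mathbf{NS}_{\delta/2}(h)\le8\eta\nu$. Together with (11) and (12), this gives
$$2\,\mathbf E[hw]\le(1+11\eta+2\delta K)\frac\nu\delta+3e+2\delta.$$
Multiplying by $1+\eta$ proves the theorem. □

## 6 Lower bounds

We now prove Theorem 1.3. In this section the domain is the uniform cube $\{-1,1\}^n$ and functions take values $\pm1$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\ell(x)=\mathrm{sgn}\langle g,x\rangle$.

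**Lemma 6.1.** *Fix $A'$. With probability $1-o(1)$ as $n\to\infty$, the function $\ell$ has distance more than $1/4$ from every Boolean function of total influence at most $A'$.*

*Proof.* By Friedgut's theorem [Fri98], every such function is $\frac18$-close to a Boolean function of $k(A')$ coordinates. With probability $1-o(1)$ we have $\max_i|g_i|=o(\|g\|_2)$. The Berry–Esseen theorem then shows that $\ell$ has mean $o(1)$ after fixing any $k(A')$ coordinates. So its distance from every such junta is $\frac12-o(1)$. □

In each bound below we compare a random function that has influence at most $A$ with one that is $\frac14$-far from influence $\kappa A$, both with high probability. It suffices to show that deterministic algorithms with too few queries cannot distinguish the two with advantage $1/2$.

### 6.1 Adaptive testers

Take a complete decision tree of depth $d=\lfloor A\rfloor$. Label its internal nodes by independent uniform coordinates and its leaves by independent uniform signs. The function $R$ that it computes has $\mathrm{Inf}(R)\le A$.

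We compare $R$ with $R\ell$. If $R\ell$ is $\frac14$-close to some $h$ with $\mathrm{Inf}(h)\le\kappa A$, then $\ell$ is $\frac14$-close to $Rh$, whose influence is at most $(\kappa+1)A$. By Lemma 6.1 this has probability $o(1)$.

Fix a deterministic $q$-query algorithm. Each of the $2^q$ answer strings determines a list of queries. Fix the internal labels and $g$. Call an answer string *good* if any two of its queries that reach the same leaf have the same value of $\ell$. Over the leaf signs, a good string is equally likely under $R$ and under $R\ell$. So the advantage is at most the probability that the run on $R$ produces a string that is not good. That run is independent of $g$.

Consider one answer string. Let $\Pi_k$ be the partition of its queries according to the node they reach at depth $k$. For a class $P$, let $\rho(P)$ be the fraction of coordinates on which the points of $P$ do not all agree. Put
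$$Z=\sum_{k<d}\ \sum_{P\in\Pi_k}\rho(P).$$
Reveal the internal labels from the top down. Given the past, a class $P$ splits with probability $\rho(P)$. The total number of splits $D$ is less than $q$. Since $1-\rho/2\le e^{-\rho/2}$, we have $\mathbf E[e^{Z/2}2^{-D}]\le1$. Hence $\Pr[Z>10q]\le2^qe^{-5q}$. By a union bound, with probability at least $19/20$ every answer string has $Z\le10q$.

Suppose this holds, and consider the string produced on $R$. At some depth $k$ we have $\sum_{P\in\Pi_k}\rho(P)\le10q/d$. For $x\in P$, the value $\langle g,x\rangle$ is the sum of two independent Gaussians. The first has variance $(1-\rho(P))n$ and is common to all of $P$. The second has variance $\rho(P)n$, and its largest absolute value over $P$ has mean $O(\sqrt{\rho(P)\,n\log2q})$. So $\ell$ is nonconstant on $P$ with probability $O(\sqrt{\rho(P)\log2q})$.

There are at most $q$ classes, and queries reaching the same leaf lie in the same class. By Cauchy–Schwarz, the advantage is at most
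$$\frac1{20}+O\Big(q\sqrt{\frac{\log2q}{d}}\Big).$$
Thus $q=\Omega(\sqrt{A/\log A})$. □

### 6.2 Nonadaptive testers

We compare two random halfspaces, an approach to nonadaptive lower bounds used in [BO10, CDST15]. We need the following bound of Devroye, Mehrabian and Reddad [DMR18]: for positive definite matrices $\Sigma,\Sigma'$,
$$d_{\mathrm{TV}}\big(N(0,\Sigma),N(0,\Sigma')\big)\le\tfrac32\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_F.\tag{14}$$

Let $M=A^2$ and $\Lambda=\ln M$. The *dense* weights are $w_i=g_i/\sqrt n$, and their halfspace is $\ell$. The *sparse* weights are $w_i=b_ig_i/\sqrt M$, where the $b_i$ are independent Bernoulli variables of mean $M/n$. With probability at least $1-e^{-M/3}$, at most $2M$ sparse weights are nonzero. A halfspace on $k$ variables has average sensitivity at most $\sqrt k$ [O'D14, Chapter 2], so the sparse halfspace then has influence at most $A$.

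Fix $q\le A$ queries. Let $v_i\in\{-1,1\}^q$ list their $i$th coordinates, and let $Z=\sum_iw_iv_i$. The tester sees $\mathrm{sgn}\,Z$. We show that its two distributions are within total variation distance $O(q\Lambda^2/A)$, which proves the bound.

**An exposure process.** Let $k_*$ be the largest integer with $M2^{-k_*}\ge30\Lambda$. Let $\theta_k=10\sqrt{2^{-k}\Lambda}$ and $\lambda=M^{-2}$. The state after $k$ stages consists of:

- a set $R_k$ of unexposed coordinates, with $|R_k|\le n2^{-k}$;
- a set $Q_k$ of undecided queries, with a partial sum $s_j$ for each;
- a recorded sign for every other query.

Initially $R_0=[n]$, $Q_0=[q]$ and $s=0$. We stop when $k=k_*$ or $Q_k$ is empty.

To perform a stage, restrict the vectors $v_i$ to $Q_k$ and write $q_k=|Q_k|$. For $E\subseteq R_k$, let
$$\Sigma_E=\lambda I+\frac1n\sum_{i\in E}v_iv_i^{\mathsf T},\qquad l_i=\frac1n\,v_i^{\mathsf T}\Sigma_E^{-1}v_i.$$
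Start with $E=R_k$. While some $i\in E$ has $l_i>\alpha:=6q_k\Lambda2^k/n$, remove it from $E$. (This is outlier removal in the style of [DV04].) Each removal multiplies $\det\Sigma_E$ by $1-l_i<e^{-\alpha}$. The determinant always lies between $\lambda^{q_k}$ and $(1+\lambda)^{q_k}$. So at most $3q_k\Lambda/\alpha=n2^{-k-1}$ coordinates are removed, and they form $R_{k+1}$.

Next, add $\sum_{i\in E}w_iv_i$ and an independent $N(0,\lambda I)$ vector to $s$. For each query with $|s_j|>\theta_{k+1}$, record the sign of $s_j$. The other queries of $Q_k$ form $Q_{k+1}$. Unexposed weights are independent of the history, so for either distribution of weights the states form a Markov chain.

**The recorded signs are correct.** Just after $s_j$ is updated in stage $k$, the difference $Z_j-s_j$ is the contribution of $R_k$ minus the added noise. For dense weights, that contribution is a centered Gaussian of variance at most $2^{-k}$. For sparse weights, it is a centered Gaussian given the $b_i$, and by a Chernoff bound its variance is at most $2\cdot2^{-k}$ except with probability $M^{-10}$. The added noise has variance at most $k_*\lambda$. In both cases,
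$$\Pr[s_j\text{ is updated in stage }k\text{ and }|Z_j-s_j|>\theta_k]=O(M^{-6}).$$
Hence all recorded signs agree with $\mathrm{sgn}\,Z$, except with probability $O(1/M)$.

For dense weights each $Z_j$ is a standard Gaussian. If $j\in Q_k$ with $k\ge1$, then $|Z_j|\le2\theta_k$ outside the event just bounded. So $\mathbf E\,q_k=O(q\theta_k)$ for all $k$. In particular, some query remains undecided at the end with probability $O(q\Lambda/A)$.

**The two chains are close.** Fix a state. For dense weights, the increment of $s$ is $N(0,\Sigma_E)$. For sparse weights, given the $b_i$, it is $N(0,\Sigma')$ with $\Sigma'=\lambda I+\frac1M\sum_{i\in E}b_iv_iv_i^{\mathsf T}$. We have $\mathbf E\,\Sigma'=\Sigma_E$ and $\sum_{i\in E}l_i\le q_k$. Therefore
$$\mathbf E\big\|\Sigma_E^{-1/2}(\Sigma'-\Sigma_E)\Sigma_E^{-1/2}\big\|_F^2\le\frac nM\sum_{i\in E}l_i^2\le\frac{n\alpha q_k}M=\frac{6q_k^2\Lambda2^k}M.$$
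By (14), the two transition laws are within distance $O(q_k\sqrt{\Lambda2^k/M})$. Averaged over the states of the dense chain, this is $O(q\Lambda/A)$. There are $O(\Lambda)$ stages, so the final states are within distance $O(q\Lambda^2/A)$. By the previous step, the same bound holds for $\mathrm{sgn}\,Z$. □

## 7 Conclusion

For fixed $\epsilon\le1/4$ and fixed $\kappa>1$, the worst-case query complexity of testing total influence is $\widetilde\Theta(\sqrt A)$ with adaptivity and $\widetilde\Theta(A)$ without it. The upper bounds hold for all finite product distributions.

Several questions remain. We have not optimized the dependence on $\epsilon$ and $\eta$, and we do not know whether the logarithmic factors are needed. Corollary 1.4 does not cover $\kappa=1$ for small $A$ or for general product distributions. Finally, our tester uses $O(L)$ rounds of adaptivity, and it would be interesting to know the complexity for each fixed number of rounds.
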